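# Tolerant Testing of Image Connectedness Takes Time exp(Θ(1/ε)) if Decoding Linear Codes Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Berman, Murzabulatov and Raskhodnikova showed that the distance from a black-and-white image to the nearest connected image can be approximated within additive error $\epsilon$ in time $\exp(O(1/\epsilon))$, and asked whether their algorithms are optimal. We prove that this running time is optimal up to the constant in the exponent, assuming that worst-case decoding of binary linear codes of length $k$ requires randomized time $2^{\Omega(k)}$. The bound holds even for algorithms that read the whole image.

The proof is an unconditional randomized reduction from exact decoding at length $k$ to distance approximation with $\epsilon=\Theta(1/k)$. Under the same assumption, it shows that the factor $2^{O(1/\epsilon)}$ is optimal in the approximation schemes for planar vertex cover, planar independent set and rectilinear Steiner tree in the plane. Earlier tight bounds for these problems rested on Gap-ETH, which has recently been reported to be false.

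Our main tool is a planar array of side $O(m)$ that multiplies an $m\times m$ binary matrix by a vector. It has checks at every scale, so that the effect of any $f$ faults can be described with $O(f)$ bits, apart from $O(f)$ corrupted outputs.

## 1 Introduction

A tolerant tester [PRR06] distinguishes inputs that are close to a property from inputs that are far from it. Tolerance matters for images, where some pixels are usually wrong. Berman, Murzabulatov and Raskhodnikova [BMR16] gave tolerant testers for three properties of $n\times n$ images: being a half-plane, convexity and connectedness. Each estimates the distance to the property within $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ pixels.

The first two algorithms also run in time $\mathrm{poly}(1/\epsilon)$. The third solves squares of side $O(1/\epsilon)$ exactly by dynamic programming, which takes time $\exp(O(1/\epsilon))$. The only lower bound given in [BMR16] is $\Omega(1/\epsilon^2)$, and optimality is left open.

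**Our results.** We show that a substantially faster algorithm for connectedness would decode linear codes in subexponential time. Given an instance of syndrome decoding of length $k$, our randomized polynomial-time reduction outputs an image (Theorem 6.1). If the instance has a solution, the distance of the image to connectedness is at most a small constant $\alpha$. Otherwise, with high probability, it is at least $\alpha+\Omega(1/k)$. The reduction also applies to CNF formulas of length $k$. Table 1 lists the consequences.

| Assumption | Running time ruled out |
|---|---|
| Decoding requires randomized time $2^{\Omega(k)}$ | $2^{c/\epsilon}\,n^{O(1)}$, for some constant $c>0$ |
| Randomized Satisfiability Hypothesis | $2^{O(\epsilon^{-\eta})}\,n^{O(1)}$, for every $\eta<1$ |
| $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | $(n/\epsilon)^{O(1)}$ |

*Table 1: Lower bounds for $\epsilon$-additive approximation of the distance to connectedness. They also hold for $(\alpha,\alpha+\epsilon)$-tolerant testing, for each sufficiently small rational constant $\alpha>0$. The assumptions are stated in Section 2.*

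The first row matches the algorithm of [BMR16]. Under the same assumption, we get tight bounds for vertex cover and independent set in planar graphs of maximum degree 3, and for rectilinear Steiner tree in the plane (Corollary 6.5).

The difficulty is to create a gap while losing only a constant factor in the side length. We let unknown bits run down the columns of a grid, and let each group of rows evaluate a random constraint on them. On a negative instance, every fixed string fails a constant fraction of the constraints, and we can take a union bound over strings. However, an assignment can pay for one violation and flip a column partway down. The position of a flip carries about $\log k$ bits, so this union bound breaks down at about $k/\log k$ violations.

To remove the logarithm, we encode the columns with a nested family of codes and surround every large enough dyadic square with a thin frame of parity checks. The frames at most double the side of the grid. A square of side $2^j$ with fewer than $j^2$ violations behaves almost as if it had none. It follows that the flips that matter meet only $O(f/j^2)$ such squares, where $f$ is the total number of violations. Since $\sum_j 1/j^2$ converges, these flips have a description of $O(f)$ bits.

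**Comparison to other related work.** Connectedness of images was first tested by Raskhodnikova [Ras03]. Without tolerance, time $O(\epsilon^{-3/2}\sqrt{\log(1/\epsilon)})$ suffices, and nonadaptive testers with one-sided error need $\Omega(\epsilon^{-1}\log(1/\epsilon))$ queries [BMRR23].

The closest lower bounds concern approximation schemes. Marx [Mar07] combined a grid layout with Dinur's PCP [Din07] to show that Baker's $2^{O(1/\epsilon)}$ dependence [Bak94] cannot be improved to $2^{O(\epsilon^{-\eta})}$ with $\eta<1$ under the Exponential Time Hypothesis (ETH). Bounds that are tight up to a constant in the exponent were obtained from Gap-ETH, which assumes the gap from the start [KNW25, CKO26]. The last two rows of Table 1 could also be derived from Marx's approach and our Section 6.

Two preprints from October 2026 report algorithms that refute ETH, and hence Gap-ETH; see [MIT26] for an account. Nearly tight bounds survive under weaker hypotheses, such as Bartlmae's bound for Euclidean Steiner tree [Bar26]. He asks whether some hypothesis compatible with the new algorithms gives a tight bound. Corollary 6.5 addresses the rectilinear, two-dimensional analogue of this question.

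As far as we know, the new algorithms do not affect decoding. They save a subpolynomial factor in the exponent, whereas the standard encodings of $k$ dense parity checks by short clauses have nearly quadratic size. This blowup also prevents one from obtaining our first row by applying a PCP to such an encoding. The decoding algorithms we know of take exponential time even for random codes of constant rate with a constant fraction of errors; see, e.g., [BJMM12].

Several of our ingredients come from earlier work. Section 3 uses the arithmetization of [GGPR13] with algebraic geometry codes, which serve a similar purpose in [CC06, BKKMS16]. Checksums for matrix arrays go back to Huang and Abraham [HA84], and fault tolerance on a hierarchy of scales to Gács [Gác86]. Section 6 is modeled on classical planar reductions [GJ77, Lic82]. The main new steps are the array of Section 4 and its use in Section 5.

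**Open questions.** Our hard instances have two thresholds whose ratio tends to 1, so they do not determine the complexity of $(\epsilon,2\epsilon)$-tolerant testing. We do not know how to derandomize the reduction. It would also be interesting to obtain tight bounds in three or more dimensions without Gap-ETH.

**Organization.** Section 2 contains definitions. Section 3 creates a constant gap with dense constraints. Section 4 builds the array, and Section 5 uses it to lay the constraints out in the plane. Section 6 converts the layout into an image and concludes with the corollaries.

## 2 Definitions and Notation

We write $[0..n)$ for $\{0,\dots,n-1\}$. Distances between vectors are Hamming distances. The minimum size of a vertex cover of a graph $H$ is $\tau(H)$.

**Images.** An image is an $n\times n$ array of black and white pixels. Two pixels are adjacent if their $\ell_1$ distance is 1. Let $\mathcal C$ be the set of images whose black pixels induce a connected graph. We write $\mathrm{Dist}(M,\mathcal C)$ for the least number of pixel changes that put $M$ in $\mathcal C$, and set $\mathrm{dist}(M,\mathcal C)=\mathrm{Dist}(M,\mathcal C)/n^2$.

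**Computational tasks.** An *$\epsilon$-additive distance approximation algorithm* outputs $\mathrm{dist}(M,\mathcal C)$ within $\pm\epsilon$. An *$(\epsilon_1,\epsilon_2)$-tolerant tester* accepts if this distance is at most $\epsilon_1$ and rejects if it is at least $\epsilon_2$. Both may query pixels adaptively and must succeed with probability at least $2/3$.

**Hardness assumptions.** An instance of *syndrome decoding* of length $k$ consists of at most $k$ linear equations over $\mathbb F_2$ in $k$ unknowns, and an integer $t$. The question is whether there is a solution with at most $t$ ones. This problem is NP-complete [BMvT78].

The *Decoding Hypothesis* says that, for some $c>0$, no bounded-error randomized algorithm solves syndrome decoding in time $O(2^{ck})$. The *randomized Satisfiability Hypothesis* [SH90, MIT26] says that, for every $\eta<1$, no such algorithm decides satisfiability of CNF formulas of length $k$ in time $O(2^{k^\eta})$.

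**Definition 2.1 (Product system).** A *product system* of size $k$ consists of $k$ equations $a_i(z)\,b_i(z)=c_i(z)$ in an unknown $z\in\mathbb F_2^k$, where $a_i,b_i,c_i$ are arbitrary affine functions.

These are also known as rank-one constraint systems.

**Remark 2.2.** Syndrome decoding and CNF satisfiability at length $k$ reduce in polynomial time to product systems of size $O(k)$. A circuit with $O(k)$ NOT gates and binary AND gates gives such a system, with one unknown for each input and gate. This covers CNF formulas. It also covers the condition "at most $t$ ones", since adding $k$ bits in a balanced tree takes $O(k)$ gates. Each linear equation is one more equation, with $b_i=1$.

**Definition 2.3 (Network).** A *network* $\Gamma$ of side $N$ is an $N\times N$ array of square cells, each with a relation $R\subseteq\mathbb F_2^4$ on its four edges. Neighboring cells share an edge. An *assignment* gives a bit to every edge, including the outer ones. Its *cost* is the number of cells whose relation is violated. The minimum cost is $\mathrm{val}(\Gamma)$.

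## 3 Linear Clauses with a Constant Gap

A *linear clause* on $x\in\mathbb F_2^s$ is a condition $Lx\ne\beta$, where $L\in\mathbb F_2^{24\times s}$ and $\beta\in\mathbb F_2^{24}$. Let $\gamma=2^{-25}$. We make no attempt to optimize constants.

**Lemma 3.1.** *A product system of size $k$ can be converted in polynomial time into a list of linear clauses on $\mathbb F_2^s$, where $k\le s=O(k)$. If the system is satisfiable, some $x$ satisfies all the clauses. Otherwise, every $x$ violates at least a $\gamma$ fraction of them.*

*Proof.* Let $F=\mathbb F_{256}$. We use the following standard algebraic geometry codes.

**Theorem 3.2 ([GS96, SAKSD01]).** *Given $k$, one can compute in time $\mathrm{poly}(k)$ generator matrices of linear codes $U,V\subseteq F^\ell$, where $k\le\ell\le240k$, such that:*

1. *$U$ projects onto $F^k$ on the first $k$ coordinates;*
2. *the coordinatewise product of any two words of $U$ lies in $V$;*
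3. *every nonzero word of $V$ has at least $\ell/2$ nonzero coordinates.*

To obtain these parameters, let $g$ be the least power of 16 with $g\ge\max(k,16)$. The tower of [GS96] contains a function field over $F$ of genus at most $g$, with a rational place $P_\infty$ and $\ell=15g$ further rational places. Evaluate the Riemann–Roch spaces of $3gP_\infty$ and $6gP_\infty$ at these places to get $U$ and $V$. Item 1 follows from the Riemann–Roch theorem, because $3g-k\ge2g$. Items 2 and 3 follow by counting poles and zeros. The algorithm is from [SAKSD01].

Now consider all tuples $(z,u,u',v)\in\mathbb F_2^k\times U\times U\times V$ with
$$u_i=a_i(z),\qquad u'_i=b_i(z),\qquad v_i=c_i(z)\qquad(1\le i\le k).$$
They form an affine space over $\mathbb F_2$. By items 1 and 2, every $z$ extends to such a tuple, so the dimension $s$ of the space lies between $k$ and $k+24\ell$. Parametrize the space affinely by $x\in\mathbb F_2^s$.

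For each $i\le\ell$ and each $(p,p',q)\in F^3$ with $pp'\ne q$, include the clause $(u_i,u'_i,v_i)\ne(p,p',q)$. Since $F^3\cong\mathbb F_2^{24}$, this is a linear clause. There are at most $2^{24}\ell$ clauses.

If $z$ solves the system, choose $u,u'$ by item 1 and take $v=uu'$. This satisfies all clauses. If the system has no solution, then $uu'-v$ is a nonzero word of $V$ for every tuple. By item 3, at least $\ell/2$ clauses are violated. ∎

## 4 An Array with Checks at Every Scale

Let $m=2^J$ with $J\ge1$. A *dyadic square of level $j$* is a subset of $[0..m)^2$ obtained by translating $[0..2^j)^2$ by multiples of $2^j$. For $Z\subseteq[0..m)^2$, let $\|Z\|$ be the number of dyadic squares, of all levels, that meet $Z$. Level 0 alone gives $|Z|\le\|Z\|$. The *change set* of a matrix $X\in\mathbb F_2^{m\times m}$ is
$$Z(X)=\{(r,c): r\ge1,\ X[r,c]\ne X[r-1,c]\}.$$

**Theorem 4.1.** *There are a constant $\kappa\ge3$ and a randomized $\mathrm{poly}(m)$-time procedure that works as follows. It first outputs a subspace $D\subseteq\mathbb F_2^m$ of dimension at least $m/2$. It then receives a matrix $A\in\mathbb F_2^{m\times m}$, which may depend on $D$, and outputs a network $G$ of side between $m$ and $2m$. The network has $m$ designated outer edges on the left and $m$ on the right. Denote their bits, from top to bottom, by $y$ and $y'$.*

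1. *For every $x\in D$, some assignment of cost 0 has $y=0$ and $y'=Ax$.*
2. *With probability at least $1-1/m$, the following holds for all assignments. If the cost is $f$, then there is a matrix $X$ with $\|Z(X)\|\le\kappa f$ such that, for all but at most $2f$ rows $r$,*
$$y'_r=y_r+\sum_c A[r,c]\,X[r,c].\tag{1}$$

Row $r$ of $X$ is the vector that row $r$ of $A$ effectively sees. The rest of this section proves the theorem.

### 4.1 Nested codes

Fix a constant $j_0\ge7$ with $\sum_{j>j_0}16j^52^{-j}\le1$. Set $d_j=1$ for $j\le j_0$ and $d_j=j^2$ for $j>j_0$.

Let $W$ be a subspace of a binary vector space and let $E$ be a set of vectors. A list of linear forms *guards $W$ against $E$* if all the forms vanish on $W$, and every vector in $E\setminus W$ has a nonzero value under one of them.

**Claim 4.2.** *Suppose $E$ meets at most $2^h$ cosets of $W$. Then $h+j^3$ independent, uniformly random forms vanishing on $W$ guard $W$ against $E$ with probability at least $1-2^{-j^3}$.*

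*Proof.* On each coset other than $W$, such a form takes a single, uniformly random value. Take a union bound over the cosets. ∎

We define codes $D_j\subseteq\mathbb F_2^{2^j}$. For $j\le j_0$, let $D_j$ be the whole space. For $j>j_0$, there are at most $(2^j+1)^{d_j}\le2^{2j^3}$ vectors of weight less than $d_j$. Choose $3j^3$ forms that guard $\{0\}$ against them. Let $D_j$ be the common kernel of these forms inside $D_{j-1}\times D_{j-1}$.

Distinct words of $D_j$ differ in at least $d_j$ positions. For $i\le j$, each word of $D_j$ is a concatenation of words of $D_i$. We take $D=D_J$, whose rate is at least $1-\sum_{j>j_0}3j^32^{-j}\ge1/2$.

### 4.2 Gadgets and frames

The networks in this subsection have some outer edges designated as *ports*, and no relation depends on the other outer edges. The bits on the ports form the *port vector*.

**Definition 4.3 (Wrapping).** To *wrap* such a network with a linear form $\lambda(w)=\sum_p\lambda_pw_p$ on port vectors, surround it with a ring of new cells. This increases the side by 2. Each new cell shares two *ring edges* with other new cells.

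- If the inner edge of a new cell is port $p$, its outer edge becomes the new port $p$. The cell requires that these two edges be equal, and that its ring edges sum to $\lambda_p$ times its inner edge.
- Every other new cell requires that its ring edges sum to 0.

The distance between the old and new port vectors is at most the number of violated new cells. Summing around the ring shows that, given the old port vector $w$, all new cells can be satisfied if and only if $\lambda(w)=0$.

For each dyadic square $Q$ of level $j$, we build a network $G_Q$, called its *gadget*. It has $2^j$ ports on each side. Its side length and port positions depend only on $j$, and ports on opposite sides are aligned. Every cell imposes at most two homogeneous linear equations.

List the ports in the order top, left, bottom, right. Let $A_Q$ be the submatrix of $A$ indexed by $Q$. The correct port vectors form the subspace
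$$W_Q=\{(x,\ y,\ x,\ y+A_Qx): x\in D_j,\ y\in\mathbb F_2^{2^j}\}.$$

**Lemma 4.4.** *There are such gadgets, of side between $2^j$ and $2^{j+1}$, with the following properties.*

*(a) Every $w\in W_Q$ is the port vector of an assignment of cost 0.*

*(b) If an assignment has cost $f<d_j$, its port vector is within distance $f$ of $W_Q$.*

*Proof.* At level 0, take one cell with relation $W_Q$. At level $j\ge1$, place the gadgets of the four quadrants of $Q$ in a $2\times2$ array $G^\circ$, so that facing ports coincide. By induction, the port vectors of the cost-0 assignments of $G^\circ$ form exactly the space
$$W^\circ=\{(x,\ y,\ x,\ y+A_Qx): x\in D_{j-1}\times D_{j-1},\ y\in\mathbb F_2^{2^j}\}.$$
If $j\le j_0$, then $W^\circ=W_Q$ and $d_j=1$, so we take $G_Q=G^\circ$.

Suppose $j>j_0$, and write $d=d_j$. Let $E$ be the set of vectors at distance less than $d$ from the port vector of some assignment of $G^\circ$ of cost less than $d$. We count the cosets of $W_Q$ that meet $E$.

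The *syndrome* of an assignment is the set of cell equations that it violates. By induction, $G^\circ$ has at most $2^{2j+2}$ cells. Each cell can be violated in at most three ways, so assignments of cost less than $d$ have at most $2^{(2j+4)d}$ syndromes. Two assignments with the same syndrome differ by an assignment of cost 0. Their port vectors therefore lie in the same coset of $W^\circ$.

The codimension of $W_Q$ in $W^\circ$ is at most $3j^3$. At most $2^{(j+3)d}$ vectors of length $4\cdot2^j$ have weight less than $d$. Hence the number of cosets of $W_Q$ that meet $E$ is at most
$$2^{(2j+4)d}\cdot2^{3j^3}\cdot2^{(j+3)d}=2^{6j^3+7j^2}\le2^{7j^3}.$$

By Claim 4.2, some list of $8j^3$ forms guards $W_Q$ against $E$. A *round* consists of wrapping with each of these forms in turn. We obtain $G_Q$ from $G^\circ$ by $d$ rounds, and call the added cells its *frame*.

The side lengths satisfy $N_j=2N_{j-1}+16j^5$ for $j>j_0$. Thus
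$$N_j/2^j\le1+\sum_{i>j_0}16i^52^{-i}\le2.$$
Property (a) holds because $W_Q\subseteq W^\circ$ and the forms vanish on $W_Q$.

For (b), consider an assignment of cost $f<d$. Some round contains no violated cell. Throughout that round the port vector has a single value $w$, on which all the forms vanish. The restriction of the assignment to $G^\circ$ has cost less than $d$, and its port vector is within distance $f$ of $w$. So $w\in E$, and therefore $w\in W_Q$. The outermost port vector is also within distance $f$ of $w$. ∎

Let $G$ be the gadget of $[0..m)^2$. Property (a) gives item 1 of Theorem 4.1.

### 4.3 Error analysis

We now prove item 2, assuming that every list of forms guards as intended. Fix an assignment of $G$ of cost $f$, and let $f(Q)$ be the number of violated cells in $G_Q$. A square $Q$ of level $j$ is *heavy* if $f(Q)\ge d_j$. Gadgets of the same level are disjoint, so at most $f/d_j$ squares of level $j$ are heavy.

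Start with $[0..m)^2$, and keep splitting heavy squares of positive level into their quadrants. Call the squares in the final partition *pieces*. A dyadic square that is not contained in a piece was split, and so is heavy.

For each piece $Q$, choose
$$w_Q=(x_Q,\ y_Q,\ x_Q,\ y_Q+A_Qx_Q)\in W_Q$$
within distance $2f(Q)$ of the port vector of $G_Q$. If $Q$ is not heavy, this is possible by Lemma 4.4(b). Otherwise $G_Q$ is a single violated cell, and we correct its bottom and right bits. For $(r,c)\in Q$, define $X[r,c]$ to be the coordinate of $x_Q$ belonging to column $c$.

Each port of a piece is joined to a port of another piece, or to a port of $G$, by a straight and possibly empty run of frame cells. Call this connection a *link*. Links share no cells, and their cells lie outside the gadgets of the pieces.

Give each end of a link a *nominal bit*. At a piece $Q$, this is the corresponding bit of $w_Q$. At the outer boundary of $G$, it is the actual bit. A link is *broken* if its two nominal bits differ.

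**Claim 4.5.** *At most $2f$ links are broken.*

*Proof.* A broken link either has an end whose nominal and actual bits differ, or contains a violated cell. Summing over pieces, there are at most $2\sum_Qf(Q)$ links of the first kind and at most $f-\sum_Qf(Q)$ of the second. ∎

Suppose no horizontal link in row $r$ is broken. Adding the relations that define $W_Q$ over the pieces in this row gives (1). Thus (1) fails for at most $2f$ rows. Also, each element of $Z(X)$ corresponds to its own broken vertical link, so $|Z(X)|\le2f$.

**Claim 4.6.** *For every $i$, at most $4f/d_i$ dyadic squares of level $i$ meet $Z(X)$.*

*Proof.* Let $Q$ be such a square. Let $Q'$ be the level-$i$ square directly above it, if there is one. For at most $2f/d_i$ choices of $Q$, one of $Q,Q'$ is heavy.

In all other cases, $Q$ lies in a piece, so $X$ is constant along each column of $Q$. Thus $Z(X)\cap Q$ lies in the top row of $Q$. This is not row 0, so $Q'$ exists, and it too lies in a piece. The restrictions of $X$ to the top row of $Q$ and the bottom row of $Q'$ are then distinct words of $D_i$. Hence $|Z(X)\cap Q|\ge d_i$. Since $|Z(X)|\le2f$, this happens for at most $2f/d_i$ squares. ∎

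Summing over the levels gives
$$\|Z(X)\|\le4f\sum_{i\ge0}\frac1{d_i}\le4(j_0+2)f.$$
So item 2 holds with $\kappa=4(j_0+2)$.

**Running time and success probability.** The construction needs at most $m^2$ lists of forms. We sample them as in Claim 4.2, first for the codes and then for the gadgets in increasing order of level. Condition on the success of all earlier lists.

If $j^3>3J$, a list at level $j$ fails with probability at most $m^{-3}$. If $j^3\le3J$, we can enumerate representatives of the relevant cosets in time $2^{O(j^3)}=\mathrm{poly}(m)$. For a gadget, this is done by following the count in Lemma 4.4 and solving one linear system per syndrome. We can then check a sampled list and make up to $3J$ attempts, so the failure probability is again at most $m^{-3}$.

All lists therefore succeed with probability at least $1-1/m$. Item 1 and the bounds on side and dimension hold regardless of their success. This completes the proof of Theorem 4.1. ∎

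## 5 Networks with a Linear Gap

**Theorem 5.1.** *There are a constant $\delta>0$ and a randomized polynomial-time algorithm that maps a product system of size $k$ to a network $\Gamma$ of side $\Theta(k)$ with the following properties. If the system is satisfiable, then $\mathrm{val}(\Gamma)=0$. Otherwise, $\mathrm{val}(\Gamma)\ge\delta k$ with probability $1-o(1)$.*

*Proof.* The reduction is Algorithm 1.

> **Algorithm 1: From a product system to a network.**
>
> 1. Compute the linear clauses on $\mathbb F_2^s$ given by Lemma 3.1.
> 2. Let $m$ be the least power of 2 for which $T=\lfloor m/24\rfloor$ is at least $16s/\gamma$.
> 3. Obtain $D$ from Theorem 4.1. Find a set $S$ of $s$ coordinates on which $D$ projects onto $\mathbb F_2^s$.
> 4. Draw clauses $L_tx\ne\beta_t$, for $t\in[0..T)$, independently and uniformly from the list.
> 5. Call rows $24t,\dots,24t+23$ *group $t$*. Let $A$ contain $L_t$ in the rows of group $t$ and the columns of $S$, and zeros elsewhere. Obtain the network $G$ for $A$.
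> 6. Surround $G$ with one more ring of cells. Its left side enforces $y=0$. Its right side enforces, for each $t$, that $y'$ restricted to group $t$ differs from $\beta_t$. Output this network.

In Step 6, each group uses the vertical run of new cells from its first right port to its last. These runs are disjoint. The edges between consecutive cells of a run carry a flag saying whether a disagreement with $\beta_t$ has been seen so far. The last cell requires that one has been seen, there or earlier. New cells with no stated role are unconstrained.

The side of $\Gamma$ is $\Theta(m)=\Theta(k)$. If the system is satisfiable, extend a string that satisfies all clauses from $S$ to a word of $D$. Item 1 of Theorem 4.1 then gives an assignment of cost 0.

**Analysis of Algorithm 1 on unsatisfiable systems.** We first count change sets.

**Claim 5.2.** *For each integer $h\ge0$, at most $16^h$ sets $Z\subseteq[0..m)^2$ have $\|Z\|\le h$.*

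*Proof.* The dyadic squares that meet a nonempty set $Z$ form a tree. Traverse it in preorder, and write four bits at each square to say which of its quadrants meet $Z$. Write zeros at level 0, and pad the string with zeros to length $4h$. The resulting string is nonzero and determines $Z$. Encode the empty set by the zero string. ∎

Set $\delta=\gamma/(64\kappa)$. For a matrix $X$, let $x^{(t)}\in\mathbb F_2^s$ be row $24t$ of $X$ restricted to $S$. Let $\mathcal F$ be the family of sequences $(x^{(0)},\dots,x^{(T-1)})$ that arise from matrices with $\|Z(X)\|\le\kappa\delta T$. Such a sequence is determined by $x^{(0)}$ and $Z(X)$, so
$$|\mathcal F|\le2^s\cdot16^{\kappa\delta T}\le2^{\gamma T/8}.$$

The family $\mathcal F$ does not depend on the clauses drawn in Step 4. For a fixed sequence, the events "$x^{(t)}$ violates clause $t$" are independent, and each has probability at least $\gamma$. By the Chernoff bound, the probability that at most $\gamma T/2$ of them occur is at most $e^{-\gamma T/8}$. Thus, except with probability $(2/e)^{\gamma T/8}=o(1)$,
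$$\text{every sequence in }\mathcal F\text{ violates more than }\gamma T/2\text{ of its clauses.}\tag{2}$$

Assume that (2) and item 2 of Theorem 4.1 hold. Suppose $\Gamma$ has an assignment of cost $f\le\delta T$. Apply Theorem 4.1 to its restriction to $G$. The resulting matrix $X$ gives a sequence in $\mathcal F$.

Discard group $t$ if one of its rows meets $Z(X)$, if (1) fails in one of its rows, or if one of its cells from Step 6 is violated. The number of discarded groups is at most
$$\kappa f+2f+f\le2\kappa\delta T\le\gamma T/2.$$
In each remaining group, all rows of $X$ are equal and the bits of $y$ are zero. By (1), the bits of $y'$ in this group are $L_tx^{(t)}$. They differ from $\beta_t$ by Step 6, so $x^{(t)}$ satisfies clause $t$. This contradicts (2). Hence $\mathrm{val}(\Gamma)>\delta T\ge\delta k$. ∎

## 6 Lower Bound for the Distance to Connectedness

**Theorem 6.1.** *There is a constant $\alpha_0>0$ such that, for each rational $\alpha\in(0,\alpha_0]$, there are a constant $c>0$ and a randomized algorithm with the following guarantee. Given a product system of sufficiently large size $k$ and an integer $n\ge k^2$, it outputs an $n\times n$ image $M$ in time $\mathrm{poly}(n)$, and:*

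1. *if the system is satisfiable, then $\mathrm{dist}(M,\mathcal C)\le\alpha$;*
2. *otherwise, $\mathrm{dist}(M,\mathcal C)\ge\alpha+c/k$ with probability at least $0.99$.*

The proof passes through vertex cover. A *lattice drawing* of a graph is a plane drawing whose vertices are points of $\mathbb Z^2$ and whose edges are paths made of unit lattice segments. Its *length* is the number of these segments.

### 6.1 From networks to vertex cover

**Lemma 6.2.** *There is a constant $K$ for which the following holds. Given a network $\Gamma$ of side $N$, one can compute in polynomial time a graph $H$, a lattice drawing of $H$ in a square of side $KN$, and an integer $B$ with $N^2\le B\le|V(H)|$. All degrees in $H$ are between 1 and 3. Moreover, $\tau(H)\ge B+\mathrm{val}(\Gamma)$, with equality when $\mathrm{val}(\Gamma)=0$.*

*Proof.* Give each cell its own four variables for its edges. Using auxiliary variables, express its relation by a CNF formula with clauses of size at most 3. Draw the incidence graph of this formula inside the cell, with each edge variable next to its edge.

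Remove the crossings with Lichtenstein's crossover [Lic82]. This is a planar formula with clauses of size at most 3 and with variables $u,v,u',v'$ in this order on its outer face. Values of these four variables extend to a satisfying assignment exactly when $u=u'$ and $v=v'$.

We build $H$ from the usual vertex cover gadgets.

- Replace each variable $v$ by an even cycle whose vertices are labeled alternately $v$ and $\neg v$.
- Replace each clause by a clique with one vertex per literal. Join that vertex to a cycle vertex labeled with the literal.
- If neighboring cells use variables $v,v'$ for their common edge, join a vertex labeled $v$ to one labeled $\neg v'$. Also join a vertex labeled $\neg v$ to one labeled $v'$.

Make the cycles long enough that their extra edges attach at distinct vertices, in the order required by the drawing. Then $H$ is planar and has maximum degree 3. The two edges between neighboring cells cross the common side at fixed points, in a fixed order.

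The part of $H$ in a cell depends only on its relation and on which of its sides are outer sides. So there are finitely many parts to draw. Each has a drawing on a sufficiently fine lattice, with the prescribed boundary points. A common refinement of these lattices gives $K$.

Let $B$ be the sum of half the length of each cycle and one less than the size of each clique. Every vertex cover contains at least the corresponding number of vertices from each cycle and clique. Given a cover, call a cell *tight* if equality holds for all its cycles and cliques.

In a tight cell, the cover takes exactly the vertices of one label from each cycle. Declare these literals true. Every clause then has a true literal, namely that of its uncovered vertex. The two edges between neighboring tight cells force their copies of the common bit to agree. So some assignment of $\Gamma$ satisfies all tight cells. For a minimum cover, at most $\tau(H)-B$ cells are not tight, which proves the inequality.

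Conversely, an assignment of cost 0 extends to satisfy all the formulas. Take the cycle vertices labeled by true literals. From each clique, take all vertices except one whose literal is true. This is a cover of size $B$. ∎

### 6.2 From vertex cover to images

**Lemma 6.3.** *Let $H$ be a nonempty graph with all degrees between 1 and 3. Suppose we are given a lattice drawing of $H$ of length $\Lambda$ that, after scaling by 8, lies in $[8,n-9]^2$. Then one can compute in time $\mathrm{poly}(n)$ an $n\times n$ image $M$ with*
$$\mathrm{Dist}(M,\mathcal C)=\tau(H)+2\Lambda-|E(H)|.$$
*A nearest connected image can be obtained by changing only white pixels.*

*Proof.* After scaling, each unit lattice segment consists of nine pixels $p_0,\dots,p_8$. Mark one segment of each edge of $H$ as special. On the segments of the drawing, define *islands* as follows:

- an ordinary segment has islands $\{p_1\},\{p_3\},\{p_5\},\{p_7\}$;
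- a special segment has islands $\{p_1\},\{p_3,p_4,p_5\},\{p_7\}$.

The other pixels of the drawing are *junctions*. Let $H'$ be the graph whose vertices are the junctions and whose edges are the islands, each joining the junctions at its two ends.

An edge of $H$ of length $l$ becomes a path with $4l-2$ internal vertices. Subdividing an edge twice increases the vertex cover number by exactly one. Hence $\tau(H')=\tau(H)+2\Lambda-|E(H)|$.

In $M$, a pixel is white if it lies in no island but is adjacent to one. All other pixels are black. Thus each island is a black component, and each junction is white. Call the black pixels outside the islands the *sea*. We show that $\mathrm{Dist}(M,\mathcal C)=\tau(H')$.

*Lower bound.* Let $M'$ be connected. For an island $e$, let $\bar e$ consist of $e$ and its adjacent pixels. If $M'$ agrees with $M$ on some $\bar e$, then $e$ is the entire black set of $M'$. In that case all other islands and the sea were erased, which takes at least $|E(H')|\ge\tau(H')$ changes.

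Otherwise, each $\bar e$ contains a changed pixel. Two islands are within $\ell_1$ distance 2 only if they share a junction, and $H'$ has no triangles. So, for any pixel $p$, all islands $e$ with $p\in\bar e$ share a junction. Choosing such a junction for each changed pixel gives a vertex cover of $H'$. Hence at least $\tau(H')$ pixels were changed.

*Upper bound.* Blacken a minimum vertex cover of $H'$. Every island now touches a black junction.

Every junction touches the sea. For a junction inside a segment, both neighbors off the segment are sea pixels. At a lattice point, at most three segments belong to the drawing, and the neighbor on a missing segment is a sea pixel. It remains to connect the sea.

Each lattice square, with local coordinates $[0,8]^2$, has a connected *core* $\{2,\dots,6\}^2$ of sea pixels. We check that every sea pixel $(i,j)$ of the square is connected to the core. By symmetry, assume $0\le j\le i\le4$ and $j\le1$.

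- If $j=1$ and $i\ge2$, the pixel touches the core. In particular, this applies to $(2,1)$, which is always a sea pixel.
- The pixel $(1,1)$ touches $(2,1)$.
- If $j=0$, the segment from $(0,0)$ to $(8,0)$ is not in the drawing. Its interior pixels belong to the sea and lead to $(2,1)$.

Now consider two neighboring lattice squares. If their common segment is not in the drawing, its pixel $p_2$ is a sea pixel. If it is in the drawing, the island containing $p_3$ has both ends in $\{p_2,p_4,p_6\}$, and one of these ends was blackened. In both cases, that pixel and its two neighbors off the segment join the two cores.

Finally, the margin of the image outside the complete lattice squares is black, and it touches their black outer boundary. The new image is therefore connected. ∎

### 6.3 Wrapping up: proof of Theorem 6.1 and corollaries

*Proof of Theorem 6.1.* Apply Theorem 5.1 and Lemma 6.2 to obtain a network $\Gamma$ of side $N=\Theta(k)$ and a drawing of $H$ of length $\Lambda$. Set $b=B+2\Lambda-|E(H)|$. Then $N^2\le b=O(k^2)$.

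A scaled copy of the drawing fits, with margins, in a block of side $w=8KN+24\le32KN$. For large $k$ we have $n\ge w$, so the number of disjoint blocks in the image is at least
$$\lfloor n/w\rfloor^2\ge\frac{n^2}{(64KN)^2}.$$
Let $\alpha_0=(64K)^{-2}$. For $\alpha\le\alpha_0$, there is room for $t=\lfloor\alpha n^2/b\rfloor$ disjoint copies of the drawing. Apply Lemma 6.3 to their union. The resulting image satisfies
$$\mathrm{Dist}(M,\mathcal C)\ge t\,(b+\mathrm{val}(\Gamma)),$$
with equality when $\mathrm{val}(\Gamma)=0$.

If the system is satisfiable, the relative distance is $tb/n^2\le\alpha$. Otherwise, with probability $1-o(1)$, it is at least
$$\Big(\alpha-\frac b{n^2}\Big)\Big(1+\frac{\delta k}{b}\Big).$$
This is $\alpha+\Omega(1/k)$, because $b/n^2=O(k^{-2})$ and $\delta k/b=\Theta(1/k)$. ∎

**Corollary 6.4.** *Under each assumption in Table 1, no $\epsilon$-additive distance approximation algorithm for connectedness has the corresponding running time. The same holds for $(\alpha,\alpha+\epsilon)$-tolerant testers, for each fixed rational $\alpha\in(0,\alpha_0]$. The constant in the first row may depend on $\alpha$.*

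*Proof.* Apply Remark 2.2, and then Theorem 6.1 with $n=k^2$. With $\epsilon=c/(3k)$, either kind of algorithm distinguishes the two cases. A constant number of repetitions gives bounded error overall.

An algorithm with running time $2^{c'/\epsilon}n^{O(1)}$ would thus solve product systems of size $k$ in time $2^{3c'k/c}k^{O(1)}$. For small enough $c'$, this contradicts the Decoding Hypothesis. The other two rows follow by the same substitution, starting from CNF satisfiability. ∎

Since Theorem 6.1 allows any $n\ge k^2$, these bounds also apply to algorithms that only handle $n\ge\epsilon^{-a}$, for any fixed $a$.

**Corollary 6.5.** *Under the Decoding Hypothesis, there is $c>0$ such that none of the following problems has a randomized $(1+\epsilon)$-approximation algorithm with running time $2^{c/\epsilon}$ times a polynomial in the input size:*

1. *minimum vertex cover in planar graphs of maximum degree 3;*
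2. *maximum independent set in planar graphs of maximum degree 3;*
3. *rectilinear Steiner tree in the plane.*

*Proof.* Theorem 5.1 and Lemma 6.2 give a graph $H$ with $O(k^2)$ vertices. Its vertex cover number is $B$ in the satisfiable case and, with high probability, at least $B+\delta k$ otherwise. Its independence number is $|V(H)|-\tau(H)$.

For item 3, apply Lemma 6.3 to one copy of $H$ with $n=O(k)$, and take the set $P$ of black pixels as terminals. Hanan's theorem [Han66] says that some shortest rectilinear Steiner tree lies in the grid formed by the horizontal and vertical lines through the terminals, within their bounding box. The lattice points of this tree form a connected image containing $P$, and its length is their number minus one. Conversely, any connected image containing $P$ gives a tree of the corresponding length. By both parts of Lemma 6.3, the optimum is $|P|-1+\mathrm{Dist}(M,\mathcal C)$.

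In all three problems, the optimum is $O(k^2)$, its value in the satisfiable case is known to the reduction, and the two cases differ by at least $\delta k$. A $(1+\epsilon)$-approximation with a suitable $\epsilon=\Theta(1/k)$ distinguishes them. We conclude as in Corollary 6.4. ∎

These bounds match the schemes of [Bak94] and [KNW25], up to the constant in the exponent.
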